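# Globally Optimal Sparseness-Enforcing Projections for All Exponents $0<p\le 1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparseness-enforcing projection replaces a vector by the nearest one with a prescribed ratio of $L_p$ norm to $L_2$ norm. Thom and Palm proved that alternating projections find this vector when $p=1$. For $0<p<1$ the problem has a duality gap, and the available methods do not guarantee a global solution. This paper shows that, after sorting, every global solution lies on one of two explicit arcs, which can be identified by bisection. A globally optimal projection in dimension $n$ can therefore be computed to accuracy $\epsilon$ with $O(n\ell^3+\ell^5)$ operations, where $\ell=\log(n/\epsilon)$. The same holds for the non-convex $L_p$ ball. For $p=1$, the exact worst-case number of alternating projections is determined. It is linear in $n$, whereas the conjectured logarithmic bound holds for inputs of polynomial spread.

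## 1. Introduction

Sparseness can be imposed on a learning system through a penalty or through an explicit constraint. A constraint fixes the degree of sparseness in advance, but it requires a projection onto the feasible set. Sums of $p$-th powers approach the number of nonzero entries as $p$ tends to zero, which makes exponents below one attractive. Their drawback is non-convexity: minimizing such a sum under general linear constraints is strongly NP-hard (Ge et al., 2011). This paper shows that the projection problem is nevertheless tractable.

### 1.1 Normalized Sparseness Measures

For $0<p\le1$ and $z\in\mathbb R^n$ write
$$P(z):=\sum_i|z_i|^p,\qquad Q(z):=\sum_i z_i^2,\qquad R(z):=P(z)/Q(z)^{p/2}\quad(z\neq0).$$
The ratio $R$ is scale-invariant and takes values in $[1,n^{1-p/2}]$. Up to a monotone transformation, it is the sparseness measure of Hoyer (2004) for $p=1$ and that of Theis and Tanaka (2006) in general. For $1<\gamma<n^{1-p/2}$, the target sets are
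$$S_\gamma:=\{s\in\mathbb R^n\mid Q(s)=1,\ P(s)=\gamma\}\quad\text{and}\quad D_\gamma:=S_\gamma\cap\mathbb R^n_{\ge0}.$$
The ball $B_\gamma:=\{z\mid P(z)\le\gamma\}$ with $\gamma>0$ is considered as well.

The main theorem of Thom and Palm (2013) states that for $p=1$ at most $n$ alternating projections yield a projection onto $D_\gamma$, and hence onto $S_\gamma$. They conjectured that logarithmically many steps suffice, and noted that the analogous method for $p<1$ has no convergence guarantee. Later work accelerated the case $p=1$. For $p<1$, the known guarantees concern stationary points or instances without a duality gap, even for the ball; see Section 3.

### 1.2 Contributions of this Paper

Section 2 extends the guarantee of global optimality to every $p\in(0,1)$, at a cost that is quasilinear in the dimension and polylogarithmic in the accuracy. The main new ingredient is that the Lagrangian relaxation determines the support of the projection up to one coordinate, in spite of the duality gap. The same section settles the conjecture on the number of alternating projections. Sections 3 and 4 discuss earlier work and the limits of the results.

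The proofs are given in the appendices. Appendix A collects prerequisites, Appendix B establishes the structure of the projection, Appendix C analyzes the algorithm, and Appendix D treats $p=1$.

## 2. Algorithms for the Generalized Sparseness-Enforcing Projection Operator

Throughout, $\|\cdot\|$ is the Euclidean norm and $x^+:=\max(x,0)$ entrywise.

**Definition 1.** Let $M\subseteq\mathbb R^n$ be nonempty and compact. The set of points of $M$ nearest to $x$ is denoted by $\operatorname{proj}_M(x)$. A point $y$ is an *$\epsilon$-projection* of $x$ onto $M$ if
$$\operatorname{dist}(y,M)\le\epsilon\quad\text{and}\quad\|x-y\|\le\operatorname{dist}(x,M)+\epsilon .$$

Positive scaling of $x$ does not affect its projections onto $S_\gamma$ and $D_\gamma$, and $B_\gamma$ can be scaled along with $x$. The input is therefore normalized to $\|x\|=1$. An *operation* is an arithmetic operation, a comparison, or a power whose exponent depends only on $p$, applied to real numbers. All implied constants depend only on $p$.

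**Theorem 2.** *Let $x\in\mathbb R^n$ with $\|x\|=1$.*

*(a) Let $0<p<1$, $0<\epsilon\le\frac12$ and $\ell:=\log(n/\epsilon)$. An $\epsilon$-projection of $x$ onto $S_\gamma$, and one onto $B_\gamma$, can be computed deterministically with $O(n\ell^3+\ell^5)$ operations. The same holds for $D_\gamma$ unless all entries of $x$ are negative.*

*(b) Let $p=1$. Exact projections of $x$ onto $S_\gamma$ and $D_\gamma$ can be computed deterministically with $O(n)$ operations.*

Ties among the entries of $x$ and non-unique projections are allowed. Part (a) is the main result. Part (b) uses a standard selection technique and is included to complete the range of exponents.

### 2.1 Reduction to Two Arcs

Let $0<p<1$. The two kinds of constraint are handled together by choosing $F\in\{P,R\}$. Put $\pi(z):=z$ and $\gamma_0:=0$ if $F=P$, and $\pi(z):=z/\|z\|$ and $\gamma_0:=1$ if $F=R$. Define
$$M_\gamma:=\{\pi(z)\mid z\ge0,\ F(z)=\gamma\}\quad\text{and}\quad E(z):=\|x-\pi(z)\|^2 .$$
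Thus $M_\gamma$ is either the non-negative part of the boundary of $B_\gamma$ or the set $D_\gamma$. Appendix C reduces the problem to the situation
$$x_1\ge\dots\ge x_n>0,\qquad\|x\|=1,\qquad\gamma_0<\gamma\le F(x).\tag{1}$$
A *solution* is a vector $z\ge0$, sorted in descending order, with $\pi(z)\in\operatorname{proj}_{M_\gamma}(x)$. For sorted $x$, solutions exist by compactness and the rearrangement inequality.

Let
$$q:=1-p,\qquad\varphi(\tau):=\tau^q(1-\tau),\qquad a:=\frac q{1+q}<\frac12 .$$
The function $\varphi$ increases on $[0,a]$ and decreases on $[a,\infty)$. Let $Y\colon[0,\varphi(a)]\to[a,1]$ be the inverse of its decreasing branch. With $e_1,\dots,e_n$ the canonical basis, set $u^0:=0$ and define for $d\in\{1,\dots,n\}$
$$u^d(\nu):=\sum_{i\le d}x_i\,Y\big(\nu/x_i^{1+q}\big)\,e_i\qquad\big(0\le\nu\le\varphi(a)x_d^{1+q}\big),$$
$$z^d(\tau):=u^{d-1}\big(\varphi(\tau)x_d^{1+q}\big)+\tau x_de_d\qquad(0\le\tau\le1).$$
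For $i\le d$, the $i$-th entry of $u^d(\nu)$ is the largest root $t$ of the stationarity equation $t+\nu t^{-q}=x_i$. The *arc* $z^d$ also admits the smaller root in coordinate $d$. It joins the truncations of $x$ to $d-1$ and to $d$ entries.

Finally, with the convention $F(0):=0$, let
$$\nu_d:=\varphi(2a)x_d^{1+q},\qquad\alpha_d:=F\big(u^{d-1}(\nu_d)\big),\qquad\beta_d:=F\big(u^d(\nu_d)\big),$$
and put $\beta_0:=0$, $\nu_{n+1}:=0$, $\alpha_{n+1}:=F(x)$ and $\beta_{n+1}:=\infty$. Lemma 9 shows that $\alpha_d<\beta_d\le\alpha_{d+1}$.

**Theorem 3.** *Assume (1), and let $z$ be a solution with $d$ nonzero entries. Then:*

*(a) $\pi(z)=\pi(z^d(\tau))$ for some $\tau\in(0,1]$.*

*(b) $\alpha_d<\gamma<\beta_{d+1}$. In particular, if $\beta_k\le\gamma<\beta_{k+1}$, then $d\in\{k,k+1\}$.*

By Lemma 8, the nonzero sorted minimizers of the Lagrangian $\frac12\|z-x\|^2+\frac\nu pP(z)$ with $\nu\ge0$ are the vectors $u^d(\nu)$ with $\nu_{d+1}\le\nu\le\nu_d$. They miss every level $\gamma$ in the gaps $(\alpha_d,\beta_d)$, and Theorem 3 covers these levels too.

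The smaller root cannot be dispensed with. For $n=2$ and $F=R$, the second entry of the only sorted point of $D_\gamma$ tends to zero as $\gamma\to1$, which forces $\tau<a$.

### 2.2 Search Along an Arc

The function $F$ need not be monotone along an arc, so all crossings of the level $\gamma$ must be examined. This is feasible because the arc extends holomorphically around each $\tau\in(0,1]\setminus\{a\}$ to a disc of radius proportional to
$$r(\tau):=\min\{\tau,|\tau-a|\},$$
uniformly in $x$ and $n$. A few polynomials of low degree therefore describe the entire arc.

Algorithm 1 uses the constant $c_0:=a^3/800$, a resolution $\delta=\eta^{O(1)}$ and a degree $m=O(\log(1/\eta))$. The last two are fixed in Lemma 11.

> **Algorithm 1:** Global projection for $0<p<1$.
>
> **Input:** $x$, $F$ and $\gamma$ satisfying (1), and a tolerance $0<\eta\le1/(2n)$.
>
> 1. By bisection over the indices, find $k$ with $\beta_k\le\gamma+\eta$ and $\gamma-\eta<\beta_{k+1}$. The initial bracket is $(0,n+1)$ if $F=P$ and $(1,n+1)$ if $F=R$.
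> 2. Divide $[\delta,a-\delta]\cup[a+\delta,1]$ from left to right into intervals $J$. The interval starting at $\tau_0$ has length $c_0r(\tau_0)/4$, cut off at $a-\delta$ and at $1$.
> 3. For every $J$ and every $d\in\{k,k+1\}$ with $\gamma_0<d\le n$:
>    - Interpolate $F\circ z^d$ and $E\circ z^d$ at $m+1$ equidistant nodes of $J$, obtaining polynomials $\tilde f_1$ and $\tilde f_2$.
>    - Record as candidates the endpoints of $J$ and, to within $\delta$, all zeros in $J$ of $\tilde f_1-\gamma-3\eta$, $\tilde f_1-\gamma+3\eta$ and $\tilde f_2'$. Identically vanishing polynomials are skipped.
> 4. Among all candidates with $|\tilde f_1(\tau)-\gamma|\le6\eta$, select one with least $\tilde f_2(\tau)$.
>
> **Output:** $\pi(z^d(\tau))$ for the selected candidate, computed to within $\eta$.

### 2.3 Comparison with Alternating Projections

Let $p=1$. For an index set $I$, let $L_I$ be the set of unit vectors that vanish outside $I$ and have coordinate sum $\gamma$. The algorithm of Thom and Palm (2013) first projects $x$ onto $L_{\{1,\dots,n\}}$. While the working vector has a negative entry, it performs a *pass*: it projects onto the simplex $\{s\ge0\mid\sum_is_i=\gamma\}$, and then onto $L_I$, where $I$ is the support just obtained.

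**Theorem 4.** *Let $p=1$ and $1<\gamma<\sqrt n$.*

*(a) The largest number of passes over all inputs is exactly $n-\lfloor\gamma^2\rfloor-1$.*

*(b) Suppose the entries of $x$ are distinct, and let the spread $\Delta$ be the ratio of the largest to the smallest distance between two of them. Then there are at most $4+3\log_2(n\Delta)$ passes.*

For a fixed degree $\sigma^*\in(0,1)$ of Hoyer's sparseness one has $\gamma^2/n\to(1-\sigma^*)^2$. The logarithmic conjecture thus fails in the worst case, with about $0.99n$ passes for $\sigma^*=0.9$. It holds whenever $\Delta$ is polynomial in $n$.

## 3. Related Work

### 3.1 Hoyer's Sparseness Measure

After the algorithms of Hoyer (2004) and Thom and Palm (2013), exact methods with worst-case cost $O(n\log n)$ were given by Potluru et al. (2013) and Liu et al. (2019). Thom et al. (2015) represented the projection as a normalized soft shrinkage and obtained a method with constant space. Its time bound is linear at fixed machine precision, since the number of bisection steps depends on the gaps between the entries.

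Theorem 2(b) combines this representation with the median pruning of Brucker (1984). The input in Theorem 4(a) is in the spirit of the adversarial sequence for Michelot's simplex projection in Condat (2016). The potential function in Theorem 4(b) comes from the analysis of the discrete Newton method by Radzik (1992).

### 3.2 Exponents Below One

Theis and Tanaka (2006) introduced the projection onto $S_\gamma$ for general $p$ and proposed alternating projections onto spheres, without a guarantee of reaching a global solution.

More is known about the ball. Bahmani and Raj (2013) derived necessary conditions on its projections and posed the design of an efficient algorithm as a problem. For $F=P$, Theorem 3(a) repackages conditions of this kind and is not claimed as new. Das Gupta and Kumar (2013) proposed an exhaustive search that combines branching with root finding. The reweighting method of Yang et al. (2022) converges to stationary points. The dual bisection of Won et al. (2022) solves the problem when a minimizer of the Lagrangian meets the constraint, that is, outside the gaps $(\alpha_d,\beta_d)$. It rests on the scalar thresholding rule of Marjanovic and Solo (2012), which is rederived in Lemma 8. Finding roots through polynomial interpolants is a standard numerical device (Boyd, 2002).

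The localization in Theorem 3(b) and the global guarantee in Theorem 2(a) appear to be new for both kinds of constraint.

## 4. Conclusions

Globally optimal sparseness-enforcing projections can be computed in quasilinear time for every fixed exponent in $(0,1]$. For $p<1$, the non-convexity is confined to one coordinate, whose index is known up to two possibilities.

The result for $p<1$ has some limits. An $\epsilon$-projection is nearly feasible and nearly optimal, but it need not be close to an exact projection when distant points are almost tied. The constants are not uniform in $p$, and floating-point behavior has not been studied. For $D_\gamma$, inputs whose entries are all negative are not covered. No input is excluded for $S_\gamma$ or $B_\gamma$.

## Appendix A. Notation and Prerequisites

In Appendices A to C, the vectors $z$ and $w$ are non-negative, and nonzero if $F=R$. In both cases $F(z)=P(\pi(z))$. The elementary estimates
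$$|P(z)-P(w)|\le n\|z-w\|^p\quad\text{and}\quad\Big\|\frac z{\|z\|}-\frac w{\|w\|}\Big\|\le\frac{2\|z-w\|}{\|z\|}\tag{2}$$
transfer errors in $z$ to errors in $F$ and $E$. For $\nu\in\mathbb R$, the Lagrangian is written, up to a constant, as
$$G_\nu(z):=\sum_ig_i(z_i),\qquad g_i(t):=\tfrac12t^2-x_it+\tfrac\nu pt^p .$$

The first lemma describes what happens when the smallest entry is removed and the others grow.

**Lemma 5.** *Let $z$ be sorted in descending order with $d\ge2$ nonzero entries. Let $w_i\ge z_i$ for $i<d$ and $w_i=0$ for $i\ge d$. If $Q(w)<Q(z)$, then $R(w)<R(z)$. In particular, setting $z_d$ to zero strictly decreases both $P$ and $R$.*

*Proof.* Let $\theta:=z_d^{2-p}$. The function $t^2-\theta t^p$ vanishes at $0$ and $z_d$ and increases on $[z_d,\infty)$. Hence
$$Q(w)-\theta P(w)\ge Q(z)-\theta P(z)\ge0.$$
Dividing the first expression by $Q(w)$ and the second by the larger number $Q(z)$ gives $P(w)/Q(w)\le P(z)/Q(z)$. The claim follows from $R=(P/Q)\,Q^{1-p/2}$. ∎

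**Lemma 6.** *Let $\|x\|=1$.*

*(a) Let $F(w)=F(z)$. Put $c:=1$ if $F=P$ and $c:=\|w\|/\|z\|$ if $F=R$. For every $\nu$, the numbers $G_\nu(cz)-G_\nu(w)$ and $E(z)-E(w)$ have the same sign.*

*(b) If $x\ge0$ and $F(z)<\gamma\le F(x)$, then $E(z)>\operatorname{dist}(x,M_\gamma)^2$.*

*(c) If $x\ge0$ is sorted and $\gamma_0<\gamma\le F(x)$, then every solution vanishes wherever $x$ does.*

*Proof.* (a) In both cases $P(cz)=P(w)$. The first difference equals $\frac12(E(z)-E(w))$ if $F=P$. It equals $\langle x,w-cz\rangle=\frac12\|w\|(E(z)-E(w))$ if $F=R$.

(b) Since $\pi(z)\ne x$, the function $E$ decreases strictly along the segment from $z$ to $x$. By continuity, $F$ attains $\gamma$ at a point of this segment other than $z$.

(c) Otherwise, setting the last nonzero entry of the solution to zero decreases $E$, and it decreases $F$ by Lemma 5. This contradicts (b). ∎

Small errors in the level $\gamma$ are harmless:

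**Lemma 7.** *Let $\gamma,\gamma'$ lie in $[0,n]$ if $F=P$, and in $[1,n^{1-p/2}]$ if $F=R$. Every $y\in M_\gamma$ satisfies $\operatorname{dist}(y,M_{\gamma'})=O\big(n^{1+1/p}|\gamma-\gamma'|^{1/4}\big)$.*

*Proof.* Let $F=P$. Since $\|\cdot\|\le P(\cdot)^{1/p}$, moving along a ray from the origin reaches $M_{\gamma'}$ within distance $|\gamma^{1/p}-\gamma'^{1/p}|\le p^{-1}n^{1/p}|\gamma-\gamma'|$. This suffices.

Let $F=R$. The point $w:=(y_i^2)_i$ lies in the probability simplex. There, $h(w):=\sum_iw_i^{p/2}$ is strongly concave with modulus $\kappa:=\frac p2(1-\frac p2)$. Along the segment from $w$ to the barycenter, $h$ rises monotonically to its maximum $n^{1-p/2}$. If $w_j$ is a largest entry, then along the segment from $w$ to $e_j$ it falls monotonically to $1$, because the initial derivative is $\frac p2(w_j^{p/2-1}-h(w))\le0$.

One of these segments therefore contains a point $w'$ with $h(w')=\gamma'$. Monotonicity and strong concavity give
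$$\max\{\gamma,\gamma'\}\ge h\big(\tfrac{w+w'}2\big)\ge\tfrac{\gamma+\gamma'}2+\tfrac\kappa8\|w-w'\|^2 .$$
The entrywise square root $y'$ of $w'$ lies in $M_{\gamma'}$, and
$$\|y-y'\|^2\le\|w-w'\|_1\le(4n|\gamma-\gamma'|/\kappa)^{1/2}.\qquad∎$$

## Appendix B. Structure of the Projection

Assume $0<p<1$ and (1) throughout this appendix.

### B.1 Stationary Points of the Lagrangian

**Lemma 8.** *Let $\nu\ge0$, and write $\zeta_i:=x_iY(\nu/x_i^{1+q})$ when $\nu\le\varphi(a)x_i^{1+q}$.*

*(a) If $\zeta_i$ is defined, it is the unique minimizer of $g_i$ on $[ax_i,\infty)$.*

*(b) A point $t>0$ minimizes $g_i$ on $[0,\infty)$ if and only if $\nu\le\nu_i$ and $t=\zeta_i$.*

*(c) Zero minimizes $g_i$ on $[0,\infty)$ if and only if $\nu\ge\nu_i$.*

*Proof.* One has $g_i'(t)=t^{-q}\big(\nu-x_i^{1+q}\varphi(t/x_i)\big)$. If $\zeta_i$ is not defined, then $g_i$ is strictly increasing. Otherwise there is $t_0\in[0,ax_i]$ such that $g_i$ strictly increases on $[0,t_0]$, strictly decreases on $[t_0,\zeta_i]$, and strictly increases afterwards. This proves (a) and leaves only $0$ and $\zeta_i$ as possible global minimizers.

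From $\nu\zeta_i^p=\zeta_i(x_i-\zeta_i)$ it follows that
$$g_i(\zeta_i)-g_i(0)=\tfrac{2-p}{2p}\,\zeta_i\,(2ax_i-\zeta_i).$$
This has the sign of $\nu-\nu_i$, which proves (b) and (c). ∎

**Lemma 9.** *The vector $u^d(\nu)$ is sorted in descending order, and $F(u^d(\nu))$ is continuous and non-increasing in $\nu$. Moreover, $\alpha_d<\beta_d\le\alpha_{d+1}$ for $1\le d\le n$.*

*Proof.* Sortedness, continuity and the monotonicity for $F=P$ hold because $Y$ is continuous and decreasing.

Let $F=R$, and let $u:=u^d(\nu)$ with $0<\nu<\varphi(a)x_d^{1+q}$. Differentiating $u_i+\nu u_i^{-q}=x_i$ gives
$$b_i:=\frac{u_i'}{u_i}=-\frac1{u_i^{1+q}-q\nu}\qquad(i\le d).$$
The denominator equals $(1+q)u_i^q(u_i-ax_i)>0$, so $b_1\ge\dots\ge b_d$. Consequently,
$$\frac{\mathrm d}{\mathrm d\nu}\log R(u)=\frac p{P(u)Q(u)}\sum_{i<j\le d}(b_i-b_j)\,u_i^pu_j^p\,\big(u_j^{2-p}-u_i^{2-p}\big)\le0 .$$

Now $\beta_d\le\alpha_{d+1}$ follows from $\nu_{d+1}\le\nu_d$. The inequality $\alpha_d<\beta_d$ is trivial for $d=1$ and follows from Lemma 5 otherwise. ∎

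### B.2 Proof of Theorem 3

*Proof of (a).* By Lemma 6(b), $z$ minimizes $E$ subject to $F\le\gamma$. Only the first $d$ coordinates, which are positive, are varied. The first goal is to show that, after rescaling $z$ if $F=R$,
$$x_i=z_i+\nu z_i^{-q}\quad(i\le d)\qquad\text{for some }\nu\ge0.\tag{3}$$
For $F=P$ this is the Karush–Kuhn–Tucker condition.

Let $F=R$ and $s:=\pi(z)$. If $s_1=s_d$, then $\gamma=d^{1-p/2}$, and all vectors supported on $\{1,\dots,d\}$ satisfy $R\le\gamma$. Optimality then gives $s=\pi(z^d(1))$, which is the claim.

If $s_1>s_d$, the gradients of $P$ and $Q$ at $s$ are linearly independent. As $s$ maximizes $\langle x,\cdot\rangle$ subject to $Q=1$ and $P\le\gamma$, there are $\mu\in\mathbb R$ and $\lambda\ge0$ with $x_i=\mu s_i+\lambda s_i^{-q}$ for $i\le d$. If $\mu\le0$, then $\lambda>0$ and $x_1<x_d$ would follow. Hence $\mu>0$, and $z:=\mu s$ satisfies (3) with $\nu:=\lambda\mu^q$.

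Let $h(t):=t+\nu t^{-q}$. This function is convex, and (3) gives
$$g_i''(z_i)=h'(z_i)=(1+q)(1-ax_i/z_i).$$
Suppose $z_i<ax_i$ for some $i<d$. Then $h$ is strictly decreasing on $(0,z_i]$. Since $z_d\le z_i$ and $h(z_d)=x_d\le x_i=h(z_i)$, it follows that $z_d=z_i$.

Consider the smooth manifold through $z$ on which $P$ is constant, and $Q$ as well if $F=R$. By Lemma 6(a), $z$ minimizes $G_\nu$ on this manifold. The gradient of $G_\nu$ vanishes at $z$ by (3), so its Hessian is positive semidefinite on the tangent space. But $e_i-e_d$ is a tangent vector, and the Hessian takes the value $2h'(z_i)<0$ on it. This is a contradiction.

Thus $z_i\ge ax_i$ for all $i<d$. With $\tau:=z_d/x_d\in(0,1]$, equation (3) now states that $\nu=\varphi(\tau)x_d^{1+q}$ and $z=z^d(\tau)$. ∎

*Proof of (b).* By (a), assume $z=z^d(\tau)$ and put $\nu:=\varphi(\tau)x_d^{1+q}$. For each inequality, a competitor $w$ with $F(w)=\gamma$ is constructed together with a multiplier $\nu'$. With $c$ from Lemma 6(a), optimality of $z$ implies
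$$G_{\nu'}(cz)\le G_{\nu'}(w).\tag{4}$$
The functions $g_i$ below are formed with $\nu'$.

*Upper bound.* Suppose $\gamma\ge\beta_{d+1}$, so that $d<n$. The truncation $u^{d+1}(0)$ of $x$ minimizes $E$ among vectors supported on $\{1,\dots,d+1\}$. Lemma 6(b) therefore gives $F(u^{d+1}(0))\ge\gamma$. By continuity there is $\nu'\in[0,\nu_{d+1}]$ such that $w:=u^{d+1}(\nu')$ has $F(w)=\gamma$.

By Lemma 8(b), for each $i\le d+1$ the entry $w_i$ is a global minimizer of $g_i$, and the only positive one. Thus (4) forces $cz_i=w_i$ for all $i\le d$. So $cz$ arises from $w$ by setting its last nonzero entry to zero. Lemma 5 gives $F(z)<F(w)$, a contradiction.

*Lower bound.* Suppose $\gamma\le\alpha_d$, so that $d\ge2$. By Lemma 5,
$$F\big(u^{d-1}(\nu)\big)<\gamma\le F\big(u^{d-1}(\nu_d)\big).$$
Lemma 9 yields $\nu>\nu_d$, and some $\nu'\in[\nu_d,\nu)$ such that $w:=u^{d-1}(\nu')$ has $F(w)=\gamma$.

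Here $w_i\ge z_i$ for $i<d$. If $F=R$, Lemma 5 excludes $Q(w)<Q(z)$. Hence $c\ge1$ in both cases, and $cz_i\ge ax_i$ for $i<d$. Lemma 8(a) now gives $g_i(cz_i)\ge g_i(w_i)$ for $i<d$, with equality only if $cz_i=w_i$. Lemma 8(c) gives $g_d(cz_d)\ge g_d(0)$. Thus (4) forces $cz_i=w_i$ for all $i<d$. Lemma 5 gives $F(w)<F(z)$, a contradiction.

Finally, let $\beta_k\le\gamma<\beta_{k+1}$. Then $\beta_k<\beta_{d+1}$ and $\beta_{d-1}\le\alpha_d<\beta_{k+1}$. The numbers $\beta_j$ increase with $j$, so $k\le d\le k+1$. ∎

## Appendix C. Proof of Correctness of Algorithm 1

Let $0<p<1$ and $0<\eta\le1/(2n)$, and write $\ell_\eta:=\log(1/\eta)$. Constants and fixed powers of $n$ are then bounded by $\eta^{-O(1)}$.

### C.1 Analytical Properties of the Arcs

Assume (1), fix $d$ with $\gamma_0<d\le n$, and write $f_1:=F\circ z^d$ and $f_2:=E\circ z^d$.

**Lemma 10.**

*(a) There is $\delta=\eta^{O(1)}$ with $\delta\le a/4$ such that $f_1$ and $f_2$ vary by at most $\eta$ on every subinterval of $[0,1]$ of length $\delta$.*

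*(b) Let $\tau_0\in(0,1]\setminus\{a\}$. Then $f_1$ and $f_2$ extend holomorphically to the disc of radius $c_0r(\tau_0)$ around $\tau_0$, where their moduli are $O(n^2)$.*

*Proof.* Since $\varphi'(t)=(1+q)t^{-p}(a-t)$, one has
$$|\varphi'(t)|\ge|a-t|\qquad(0<t\le1).\tag{5}$$
Let $N:=\sum_{i\le d}x_i^2\in[1/n,1]$. If $F=R$, then $d\ge2$, and therefore
$$Q(z^d(\tau))\ge a^2\sum_{i<d}x_i^2\ge a^2N/2\qquad(0\le\tau\le1).\tag{6}$$

(a) Integrating (5) gives $|Y(\omega)-Y(\omega')|\le(2|\omega-\omega'|)^{1/2}$. Also $|\varphi(\tau)-\varphi(\tau')|\le2|\tau-\tau'|^q$ on $[0,1]$. Together these yield
$$\|z^d(\tau)-z^d(\tau')\|\le2|\tau-\tau'|^{q/2}.$$
The claim follows with (2) and (6).

(b) First, $Y$ is extended. Let $\omega\in\mathbb C$ with $|\omega|<\varphi(a)=a^q(1-a)$, and let $\Omega$ be the disc $|y-1|\le1-a$. On $\Omega$ one has $|y|\ge a$. The map $y\mapsto1-\omega y^{-q}$ therefore sends $\Omega$ into itself, and its derivative has modulus at most $q|\omega|a^{-q-1}=|\omega|/\varphi(a)<1$. Its iterates, started at $1$, converge locally uniformly in $\omega$ to the unique fixed point. This fixed point is a holomorphic extension of $Y$ with values in $\Omega$.

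Next, let $U$ be the disc $|t-\tau_0|\le a\,r(\tau_0)/25$. On $U$ one has $\operatorname{Re}t\ge\tau_0/2$ and $|a-t|\le\frac32|a-\tau_0|$, so $|\varphi'(t)|\le6|a-\tau_0|/\tau_0$. Distinguishing $\tau_0\ge a/2$ from $\tau_0<a/2$ shows $r(\tau_0)/\tau_0\le2|a-\tau_0|/a$. With (5), it follows for $t\in U$ that
$$|\varphi(t)-\varphi(\tau_0)|\le\tfrac{12}{25}(a-\tau_0)^2<\tfrac12(a-\tau_0)^2\le\varphi(a)-\varphi(\tau_0).$$
Thus $|\varphi|<\varphi(a)$ on $U$.

Since $x_d\le x_i$ for $i\le d$, each of the first $d$ entries of $z^d$ is holomorphic on $U$, with positive real part and modulus at most $2x_i$. The sums $P=\sum_{i\le d}z_i^p$, $Q=\sum_{i\le d}z_i^2$ and $\sum_{i\le d}x_iz_i$ are hence holomorphic on $U$, with moduli at most $2n$, $4N$ and $2$. This settles the case $F=P$.

If $F=R$, shrink $U$ by the factor $a^2/32$, which gives the radius $c_0r(\tau_0)$. By the Schwarz lemma, $Q$ differs on the smaller disc from its value at $\tau_0$ by at most $8N\cdot a^2/32$. By (6), $\operatorname{Re}Q\ge a^2/(4n)$ there. The claim follows for $f_1=PQ^{-p/2}$ and $f_2=2-2Q^{-1/2}\sum_ix_iz_i$. ∎

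### C.2 Search for a Global Solution

**Lemma 11.** *Assume (1). With $\delta$ from Lemma 10 and a suitable $m=O(\ell_\eta)$, Algorithm 1 takes $O(n\ell_\eta^3+\ell_\eta^5)$ operations. There is $\gamma'\in(\gamma_0,F(x)]$ with $|\gamma'-\gamma|\le\eta$ such that the selected point $z=z^d(\tau)$ satisfies*
$$|F(z)-\gamma|\le7\eta\quad\text{and}\quad E(z)\le\operatorname{dist}(x,M_{\gamma'})^2+6\eta .$$

*Proof.* A value of $Y$ is found to accuracy $\eta^{O(1)}$ by $O(\ell_\eta)$ bisection steps. By (2) and (6), a value of $\beta_d$, $f_1$ or $f_2$ is found to such accuracy with $O(n\ell_\eta)$ operations. Step 1 evaluates $O(\log(2n))$ of the numbers $\beta_d$ to within $\eta$, and so costs $O(n\ell_\eta^2)$.

*Interpolation.* In Step 2, $r$ grows or shrinks by a fixed factor across each interval, with a bounded number of exceptions. There are hence $O(\ell_\eta)$ intervals. Each $J$ has length at most a quarter of the radius in Lemma 10(b). The remainder formula for interpolation and Cauchy's estimate bound the interpolation error by $O(n^22^{-m})$, which is at most $\eta/2$ for a suitable $m=O(\ell_\eta)$.

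The Lebesgue constant of $m+1$ equidistant nodes is at most $2^m$. Computing the nodal values to within $2^{-m-1}\eta$ therefore ensures
$$|\tilde f_1-f_1|\le\eta\quad\text{and}\quad|\tilde f_2-f_2|\le\eta\quad\text{on }J.$$
All nodal values together cost $O(n\ell_\eta^3)$, and forming one interpolant costs $O(m^2)$.

A Sturm sequence counts the distinct zeros of a polynomial of degree at most $m$ in an interval with $O(m^2)$ operations. Bisection locates all of them to within $\delta$ using $O(m\ell_\eta)$ counts. Summed over all intervals, this costs $O(\ell_\eta^5)$.

*Choice of the level.* Put $\gamma':=\gamma$ if $\beta_k\le\gamma<\beta_{k+1}$, and $\gamma':=\beta_k$ if $\gamma<\beta_k$. Otherwise choose $\gamma'$ strictly between $\max\{\beta_k,\gamma-\eta\}$ and $\beta_{k+1}$. In all cases $\gamma'$ satisfies (1), $|\gamma'-\gamma|\le\eta$, and $\beta_k\le\gamma'<\beta_{k+1}$. By Theorem 3, one of the searched arcs has a parameter $\tau^*$ with
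$$f_1(\tau^*)=\gamma'\quad\text{and}\quad f_2(\tau^*)=\operatorname{dist}(x,M_{\gamma'})^2 .$$

*Quality of the selection.* Some interval $J$ contains a point $\tau_1$ within $\delta$ of $\tau^*$. It satisfies $|\tilde f_1(\tau_1)-\gamma|\le3\eta$ and $\tilde f_2(\tau_1)\le f_2(\tau^*)+2\eta$. Let $\tau_2$ be the leftmost minimizer of $\tilde f_2$ on the nonempty compact set $\{\tau\in J\mid|\tilde f_1(\tau)-\gamma|\le3\eta\}$. It is an endpoint of $J$ or a zero of one of the nonzero polynomials in Step 3.

Hence there is a candidate $\tau_3\in J$ within $\delta$ of $\tau_2$. Both interpolants change by at most $3\eta$ between these points, so
$$|\tilde f_1(\tau_3)-\gamma|\le6\eta\quad\text{and}\quad\tilde f_2(\tau_3)\le f_2(\tau^*)+5\eta .$$
The selected candidate obeys the same two bounds. Passing from the interpolants to $f_1$ and $f_2$ adds at most $\eta$ to each. ∎

If the input is sparser than the target, the Lagrangian is convex and bisection suffices:

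**Lemma 12.** *Let $F=R$, $\|x\|=1$, $x_1\ge\eta/2$ and $R(x^+)<\gamma<n^{1-p/2}$. With $O(n\ell_\eta^2)$ operations, one can compute to within $\eta$ a point of $\operatorname{proj}_{M_{\gamma'}}(x)$ for some $\gamma'$ with $|\gamma'-\gamma|\le2\eta$.*

*Proof.* For $\mu\ge0$, the function $G_{-\mu}$ is strictly convex on the non-negative orthant. The $i$-th entry of its minimizer $v(\mu)$ is the unique $t\ge x_i^+$ with $t^q(t-x_i)=\mu$. In particular, $v(0)=x^+$ and $\|v(\mu)\|\ge\eta/2$. By Lemma 6(a), $\pi(v(\mu))$ is a projection of $x$ onto $M_{R(v(\mu))}$.

For $t'>t\ge x_i^+$ one has $t'^q(t'-x_i)-t^q(t-x_i)\ge(t'-t)^{1+q}$. Moreover, $\mu^{1/(1+q)}$ is a weighted geometric mean of $v_i(\mu)$ and $v_i(\mu)-x_i$. Therefore
$$|v_i(\mu)-v_i(\mu')|\le|\mu-\mu'|^{1/(1+q)}\quad\text{and}\quad|v_i(\mu)-\mu^{1/(1+q)}|\le1 .$$
By (2), $R\circ v$ varies by at most $\eta$ on intervals of a suitable length $\eta^{O(1)}$. Also $R(v(\bar\mu))\ge n^{1-p/2}-\eta$ for a suitable $\bar\mu=\eta^{-O(1)}$.

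Bisect $[0,\bar\mu]$, evaluating $R\circ v$ to within $\eta$ at a cost of $O(n\ell_\eta)$ per step. This maintains $R\circ v\le\gamma+\eta$ at the left endpoint and $R\circ v\ge\gamma-\eta$ at the right one. After $O(\ell_\eta)$ steps, the value at the left endpoint is within $2\eta$ of $\gamma$. ∎

### C.3 Proof of Theorem 2(a)

Let $\eta:=(\epsilon/n)^C$ with a sufficiently large constant $C$.

The sets $S_\gamma$ and $B_\gamma$ are invariant under sign changes. As in Thom and Palm (2013), it suffices to project $|x|$ onto their non-negative parts and to restore the signs afterwards. For $B_\gamma$, return $x$ if $P(x)\le\gamma$. Otherwise Lemma 6(b) allows the target to be replaced by $M_\gamma$ with $F=P$. For $S_\gamma$ and $D_\gamma$, take $F=R$.

Sort the input. By hypothesis $x_1\ge0$. If $x_1<\eta$, which can happen only for $D_\gamma$, raise $x_1$ to $\eta$ and normalize. This moves $x$ by at most $2\eta$ and ensures $x_1\ge\eta/2$.

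If $F=R$ and $R(x^+)<\gamma$, apply Lemma 12.

Otherwise $\gamma\le F(x^+)$, and Algorithm 1 is applied to the positive entries of $x^+/\|x^+\|$, which satisfy (1). Discarding the zero entries is justified by Lemma 6(c). For negative entries, note that $\langle x,s\rangle\le\langle x^+,s\rangle$ for $s\ge0$, with equality if $s$ vanishes wherever $x^+$ does. For unit vectors $s$ of the latter kind, the excess of $\|x-s\|^2$ over $\operatorname{dist}(x,D_\gamma)^2$ is therefore $\|x^+\|\le1$ times the corresponding excess for $x^+/\|x^+\|$.

In either case, Lemma 11 or Lemma 12 shows that the output $y$ satisfies
$$\operatorname{dist}(y,M_{\gamma''})\le\eta\quad\text{and}\quad\|x-y\|\le\operatorname{dist}(x,M_{\gamma'})+O(\sqrt\eta)$$
for some levels $\gamma',\gamma''$ within $7\eta$ of $\gamma$. These levels lie in the range required by Lemma 7. Replacing them by $\gamma$ thus adds $O(n^{1+1/p}\eta^{1/4})$ to both bounds. For $C$ large enough, $y$ is an $\epsilon$-projection. Since $\ell_\eta=C\ell$, the total cost including sorting is $O(n\ell^3+\ell^5)$. ∎

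## Appendix D. Projections for Hoyer's Sparseness Measure

Let $p=1$, and let $e$ be the vector of ones. For $|I|=d\ge\gamma^2$, the set $L_I$ is a sphere with squared radius $\rho(d):=1-\gamma^2/d$, whose center has entries $\gamma/d$ on $I$.

**Remark 13.** By the Cauchy–Schwarz inequality, the least value on $L_I$ of a coordinate in $I$ is $\gamma/d-\sqrt{\rho(d)(d-1)/d}$. It is attained at a point whose other $d-1$ entries in $I$ are equal. It is negative if and only if $d>\gamma^2+1$.

### D.1 Proof of Theorem 2(b)

By sign symmetry it suffices to treat $D_\gamma$. Let $k$ be the number of maximal entries of $x$.

Suppose $k\ge\gamma^2$. Let $I$ consist of the indices of $\lceil\gamma^2\rceil$ maximal entries, and take the point of $L_I$ from Remark 13. It is non-negative, and it attains the upper bound $\gamma\max_ix_i$ of $\langle x,\cdot\rangle$ on $D_\gamma$.

Suppose $k<\gamma^2$. For $t<\max_ix_i$, let $\psi(t):=R((x-te)^+)$. Between entries of $x$, with $d$ entries above $t$, the derivative is $(P^2-dQ)/Q^{3/2}\le0$. Thus $\psi$ falls continuously and monotonically from $\sqrt n$ to $\sqrt k$. Let $t^*$ be the largest solution of $\psi(t)=\gamma$. The vector $(x-t^*e)^+$ minimizes $G_{t^*}$ on the orthant, so its normalization is a projection by Lemma 6(a).

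To find $I:=\{i\mid x_i>t^*\}$, first accept the maximal entries. Maintain the number, the sum and the sum of squares of the accepted entries. In each round, select a median $t$ of the undecided entries in linear time (Blum et al., 1973). Evaluate $\psi(t)$ from these entries and the stored sums. If $\psi(t)<\gamma$, accept all undecided entries that are at least $t$. Otherwise reject all that are at most $t$.

Each round decides at least half of the remaining entries, so the total cost is $O(n)$. With $\bar x$ the mean of $x$ on $I$, the projection vanishes outside $I$ and has entries
$$\frac\gamma{|I|}+(x_i-\bar x)\Big(\frac{\rho(|I|)}{\sum_{j\in I}(x_j-\bar x)^2}\Big)^{1/2}\qquad(i\in I).\qquad∎$$

### D.2 Proof of Theorem 4

The simplex projection of a working vector $s$ has the form $(s-\hat te)^+$. In a pass, $s$ has sum $\gamma$ and a negative entry, so $\hat t>0$. Hence $I$ shrinks strictly, and $\|(s-\hat te)^+\|<1$. The latter implies $|I|>\gamma^2$ throughout.

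If $x_1>\dots>x_n$, every step acts on the surviving entries by an increasing affine map. Then $I=\{1,\dots,d\}$, and the working vector is the unique point of $L_I$ whose first $d$ entries are an increasing affine image of $(x_1,\dots,x_d)$.

(a) By Remark 13, a pass can start only when $|I|\in\{\lfloor\gamma^2\rfloor+2,\dots,n\}$. This gives the upper bound.

For the lower bound, let $x_i:=1-K^{i-n}$ and fix $d>\gamma^2+1$. As $K\to\infty$, the working vector belonging to $I=\{1,\dots,d\}$ tends to the point of Remark 13 with negative entry at position $d$. The simplex projection of this limit has $d-1$ positive entries. By continuity, for large $K$ a pass takes place and removes only coordinate $d$. One value of $K$ serves all of the finitely many $d$, so the bound is attained.

(b) Sort $x$ and scale it so that its smallest gap is one. Let $T\ge3$ be the number of passes, the other case being trivial. After $j$ passes, let $d_j:=|I|$ and let $\sqrt{\theta_j}$ be the slope of the affine map.

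Let $V(d)$ be the sum of squared deviations of $x_1,\dots,x_d$ from their mean, and write $V_j:=V(d_j)\ge\frac12$. Then $\theta_jV_j=\rho(d_j)$. The numbers $A(d):=\sum_{i\le d}(x_i-x_d)\le n\Delta$ increase by at least one with each increment of $d$, and
$$V(d)-V(d-1)=\frac{A(d)^2}{d(d-1)},\qquad\rho(d)-\rho(d-1)=\frac{\gamma^2}{d(d-1)}.\tag{7}$$
An affine image of $(x_1,\dots,x_d)$ with slope $\sqrt\theta$ and sum $\gamma$ has last entry $(\gamma-\sqrt\theta A(d))/d$. Therefore
$$\theta_jA(d_{j+1})^2<\gamma^2<\theta_jA(d_j)^2\qquad(j<T).\tag{8}$$

For $j<T$, put
$$h_j:=\rho(d_{j+1})-\theta_jV_{j+1}=(\theta_{j+1}-\theta_j)V_{j+1}.$$
This is one minus the squared norm of the next simplex projection, so $0<h_j\le1$. By (7) and (8), $\rho(d)-\theta_jV(d)$ is non-decreasing for $d\le d_{j+1}$. For $j\le T-2$ it follows that
$$h_j\ge(\theta_{j+2}-\theta_j)V_{j+2}=h_{j+1}+h_jV_{j+2}/V_{j+1}.\tag{9}$$
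The inequality of arithmetic and geometric means then gives $h_{j+1}V_{j+2}\le\frac14h_jV_{j+1}$.

For $j=T-3$, (8) yields $\theta_{j+2}-\theta_j\ge A(d_{j+2})^{-2}-A(d_{j+1})^{-2}\ge(n\Delta)^{-3}$. Combining this with (9) and $h_0V_1\le n\Delta^2$ shows
$$\tfrac14(n\Delta)^{-3}\le h_{T-3}V_{T-2}\le4^{3-T}n\Delta^2 .$$
Hence $T\le4+3\log_2(n\Delta)$. ∎
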